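# The Gittins Index of a Uniformly Elliptic Diffusion and its Recursive Calculation with a Sharp Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sonin's algorithm calculates the Generalized Gittins Index of a finite Markov chain by eliminating states in decreasing order of the index. We find its analog for a uniformly elliptic diffusion in any dimension, with bounded smooth coefficients, a termination rate bounded away from zero and a bounded Lipschitz reward. The eliminated set grows by a Hele-Shaw flow, and the index is the unique solution of this flow. Our main theorem states that the index of every second order consistent approximating chain with step $h$ is uniformly within $O(h)$ of the index of the diffusion. There is no logarithmic factor and no assumption on the stopping boundaries. For rewards with two bounded derivatives and chains whose scaled steps converge in law, we also find the leading term of the error at every point where the index has a nonzero gradient. This extends Chernoff's continuity correction to several dimensions and shows that the order $h$ is exact.

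MSC: primary 60G40; secondary 60J60; 65C40; 35R35

Key words: Gittins index, Diffusion, Optimal stopping, State elimination, Hele-Shaw flow, Continuity correction

**1. Introduction.** Sonin (2008) defined the Generalized Gittins Index (GGI) as the largest expected reward per chance of termination, and gave a recursive method for its calculation, the Gittins Index Elimination (GIE) algorithm. In a finite chain, the states that maximize the ratio of the one step reward to the termination probability have this ratio as their index. The algorithm removes these states, by observing the chain only outside them, and repeats. Sonin left open the analog of this algorithm in continuous time and space. Scully and Terenin (2025) still list the calculation of the index on continuous state spaces as a significant open problem.

This paper has two aims. The first is to identify what the algorithm becomes for a nondegenerate diffusion in $\mathbb R^N$. The second, and the main one, is to determine how accurately the finite algorithm calculates the index of such a diffusion.

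Our model is a diffusion $(Z_t)$ in $\mathbb R^N$ which earns reward at rate $c(x)$ and is sent to an absorbing point $x_*$ at rate $q(x)$. Thus $q$ is a variable discount rate. All functions, including constants, are set equal to zero at $x_*$. The generator is

$$Lw=\tfrac12\sum_{i,j}a_{ij}\partial_{ij}w+\sum_i b_i\partial_i w-qw .$$

The following assumption holds throughout.

**(A)** The functions $a,b,q$ are bounded together with their derivatives of all orders. The matrix $a$ is uniformly positive definite, $q\ge q_0>0$, and $c$ is bounded and Lipschitz.

For a stopping time $\tau$, the expected reward and the probability of termination are

$$R^\tau(x)=E_x\int_0^\tau c(Z_t)\,dt,\qquad Q^\tau(x)=P_x(Z_\tau=x_*)=E_x\int_0^\tau q(Z_t)\,dt,$$

and the GGI is

$$\alpha(x)=\sup_{\tau>0}R^\tau(x)/Q^\tau(x).\tag{1}$$

Put $d=c/q$ and $f=\alpha q-c$. Clearly $\alpha\le\sup d$, and short stopping times show that $\alpha\ge d$. Hence $f\ge0$. We write $I=[\inf d-1,\sup d+1]$ and denote the supremum norm by $\|\cdot\|$. The letter $C$ stands for positive constants that depend only on $N$ and on the bounds in our assumptions.

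Theorem 1 shows that the sets $\{\alpha>k\}$ grow by a Hele-Shaw flow as $k$ decreases, and that this flow determines $\alpha$. Theorem 2 states that

$$\|\alpha_h-\alpha\|\le Ch,$$

where $\alpha_h$ is the GGI of any chain with time step $h^2$ that satisfies the moment conditions (B) of Section 4. The bound holds through all singularities of the flow. Under the additional assumptions named in the abstract, Theorem 3 gives $\alpha_h(x)=\alpha(x)-\rho h+o(h)$ wherever $\nabla\alpha(x)$ exists and is nonzero. The constant $\rho>0$ is expressed through the ladder height of a random walk.

Theorems 2 and 3 rest on one device. We replace the retirement reward in Whittle's stopping problem by a random one, with a tail of order $t^{-2}$. The averaged value function is then a supersolution for the chain as well as for the diffusion, up to the error of a linear problem.

**2. The GGI of a Diffusion and Whittle's Stopping Problems.** Following Whittle (1980), consider the stopping problem with terminal reward $k$. Its value is $k+u_k$, where

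$$u_k(x)=\sup_{\tau\ge0}\,[R^\tau(x)-kQ^\tau(x)].$$

The function $u_k$ is nonnegative, and it is convex and nonincreasing in $k$. By (1), it is positive exactly on $D_k=\{\alpha>k\}$. We denote the stopping set $\{\alpha\le k\}$ by $\Gamma_k$.

We use four classical facts. For (a), (c) and (d) see Gilbarg and Trudinger (2001, Chapters 6 and 9) and Bensoussan and Lions (1982). For (b) see the latter book, Brézis and Kinderlehrer (1974), and Friedman (1982, Chapter 1).

(a) For a bounded Borel function $F$, the potential $GF(x)=E_x\int_0^\infty F(Z_t)dt$ is continuous, and $\|GF\|\le C\|F\|$. Up to null sets, it is the only bounded distributional solution of $Lw=-F$. For $w=GF$, Dynkin's formula $w(x)=E_xw(Z_\tau)+E_x\int_0^\tau F(Z_t)dt$ holds.

(b) The function $u_k$ and its gradient are bounded and Lipschitz, uniformly for $k$ in a bounded interval, and

$$Lu_k=(kq-c)1_{D_k}\quad\text{a.e.}\tag{2}$$

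By Dynkin's formula, the exit time $\tau_k$ from $D_k$ is optimal.

(c) If $r\le1$, and $w\ge0$ and $|Lw|\le M$ in the ball $B(x,2r)$, then $w\le C(w(x)+r^2M)$ in $B(x,r)$.

(d) If $r\le1$ and $Lw$ equals a constant $\gamma$ in $B(x,r)$, then $|D^iw|\le Cr^{-i}(\sup_{B(x,r)}|w|+r^2|\gamma|)$ in $B(x,r/2)$ for $i\le4$.

**Lemma 1.** *The index $\alpha$ is Lipschitz, with a constant $\Lambda\in[1,C]$. If $s=\alpha(x)-k\in(0,1]$, then*

$$u_k(x)\ge s^2(f(x)+s)/C.\tag{3}$$

Proof. We first show that, for a suitable $\Lambda$,

$$u_{k+\Lambda|e|}(x+e)\le u_k(x),\qquad k\in I,\quad x,e\in\mathbb R^N.\tag{4}$$

Let $l=k+\Lambda|e|$ and $w=u_l(\cdot+e)$. If $l\notin I$, then $w=0$. Otherwise (b) and the Lipschitz continuity of the data give, a.e. on $\{w>0\}$,

$$Lw\ge lq-c-C|e|\ge kq-c,$$

provided that $\Lambda q_0\ge C$. Dynkin's formula at the exit time $\tau$ from $\{w>0\}$ gives $w\le R^\tau-kQ^\tau\le u_k$. This proves (4). Taking $k=\alpha(x)$, we obtain $\alpha(x+e)\le\alpha(x)+\Lambda|e|$.

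To prove (3), put $l=k+s/2$ and $r=s/(2\Lambda)$. Let $\tau$ be the exit time from $B(x,r)$. This ball lies in $D_l$, so

$$u_k(x)\ge u_l(x)+\tfrac s2Q^{\tau_l}(x)\ge\tfrac s2Q^\tau(x).$$

In the ball, $Lu_l=q(l-d)\ge q\,(\alpha(x)-d(x)-Cs)$. Hence (4) and Dynkin's formula give

$$u_k(x)\ge E_xu_l(Z_\tau)\ge(\alpha(x)-d(x)-Cs)\,Q^\tau(x).$$

Together these inequalities yield $u_k(x)\ge(f(x)+s)Q^\tau(x)/C$. Finally, Dynkin's formula for the function $r^2-|\cdot-x|^2$ shows that $Q^\tau(x)\ge r^2/C$. ∎

In particular, $f$ is bounded and Lipschitz. Call a point *noncritical* if $\alpha$ is differentiable there with a nonzero gradient. By the coarea formula, for almost every $k$, almost every point of $\{\alpha=k\}$ with respect to $(N-1)$-dimensional Hausdorff measure is noncritical.

**Lemma 2.** *Let $x$ be noncritical, $k=\alpha(x)$, $p=\nabla\alpha(x)$ and $\sigma^2=p\cdot a(x)p$. If $\lambda_h\to\lambda$ as $h\to0$, then*

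$$h^{-2}u_{k+\lambda_hh}(x+hy)\to\frac{f(x)}{\sigma^2}(p\cdot y-\lambda)_+^2\tag{5}$$

*locally uniformly in $y$. For small $h$, the left side is at most a constant times $1+|y|^2$ on all of $\mathbb R^N$.*

Proof. Denote the left side by $V_h(y)$. By differentiability, $V_h$ vanishes on each compact subset of $\{p\cdot y<\lambda\}$ and is positive on each compact subset of $\{p\cdot y>\lambda\}$, once $h$ is small. By (b), the second derivatives of $V_h$ are uniformly bounded. This gives the quadratic bound and compactness in $C^1_{loc}$.

By (2), every limit $V$ satisfies $\frac12\sum a_{ij}(x)\partial_{ij}V=f(x)1_{\{p\cdot y>\lambda\}}$ in the sense of distributions. The right side of (5) satisfies the same equation. Their difference solves a homogeneous elliptic equation with constant coefficients, so it is analytic. It vanishes on a half-space, and therefore everywhere. ∎

**3. The Elimination Flow.** An order of elimination is described by a bounded continuous function $\varphi\ge d$. When the level has fallen to $k$, the eliminated set is $D^\varphi_k=\{\varphi>k\}$. The condition $\varphi\ge d$ says that a point is eliminated no later than at the level of its own ratio $c/q$.

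Let $Q^\varphi_k(x)$ be the probability of termination before the exit from $D^\varphi_k$. It solves the linear equation $LQ=-q$ in this set and is zero outside. For a test function $\psi\in C_c^\infty$, define the flux

$$\omega_k^\varphi(\psi)=\int_{D^\varphi_k}(Q^\varphi_kL^*\psi+q\psi)\,dx,$$

where $L^*$ is the formal adjoint of $L$. If the boundary is smooth, with unit normal $n$, Green's formula turns the flux into $\frac12\int_{\partial D^\varphi_k}(n\cdot an)|\nabla Q^\varphi_k|\,\psi\,dS$.

We call $\varphi$ an *elimination flow* if, for all $k$ and $\psi$,

$$\int_{D^\varphi_k}(\varphi q-c)\psi\,dx=\int_k^\infty\omega^\varphi_l(\psi)\,dl.\tag{6}$$

This is the weak form of the following rule. As $k$ decreases, the boundary of the eliminated set moves outwards with normal speed

$$\frac{(n\cdot an)\,|\nabla Q^\varphi_k|}{2(kq-c)}.\tag{7}$$

Rule (7) is a Hele-Shaw law in which the pressure is the chance of termination. Like a step of the GIE algorithm, it uses only a linear problem on the set already eliminated.

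**Theorem 1.** *Under (A), the GGI $\alpha$ is the unique elimination flow. Moreover, (7) holds pointwise at every noncritical point $x$, in the sense that, with the notation of Lemma 2,*

$$Q^\alpha_k(x+y)=2f(x)\sigma^{-2}(p\cdot y)_++o(|y|).\tag{8}$$

Proof. Put $U_k=\int_k^\infty Q^\varphi_l\,dl$. By Fubini's theorem, the right side of (6) equals $\int U_kL^*\psi\,dx+\int q(\varphi-k)_+\psi\,dx$. Thus (6) is equivalent to the distributional equation

$$LU_k=(kq-c)1_{D^\varphi_k}.\tag{9}$$

Take $\varphi=\alpha$. Since $\tau_k$ is optimal, $-Q^\alpha_k(x)$ is a subgradient of the convex function $k\mapsto u_k(x)$. Hence $U_k=u_k$, and (9) is (2). So $\alpha$ is an elimination flow.

In (5) we have convex functions of $\lambda$ converging to a differentiable one. Their subgradients at $\lambda=0$ therefore converge, locally uniformly in $y$. This gives (8).

Conversely, let $\varphi$ be an elimination flow. By (9) and (a), $U_k$ coincides a.e. with the continuous function $w_k=G[(c-kq)1_{D^\varphi_k}]$. Therefore $w_k\ge0$ everywhere and $w_k=0$ on the open set $\{\varphi<k\}$. Since $w_l\to w_k$ pointwise as $l\downarrow k$, we also have $w_k=0$ on $\{\varphi=k\}$. On $D^\varphi_k$ the function $U_k$ is locally bounded away from zero, so $w_k>0$ there.

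Outside $D_k^\varphi$ we have $c\le\varphi q\le kq$. Consequently, for every stopping time $\tau$,

$$R^\tau(x)-kQ^\tau(x)\le w_k(x)-E_xw_k(Z_\tau)\le w_k(x),$$

with equalities for the exit time from $D^\varphi_k$. Thus $w_k=u_k$, and $\{\varphi>k\}=\{\alpha>k\}$ for all $k$. ∎

**4. The Approximating Chains and the Error of the GIE Algorithm.** For small $h$, consider the following reward model with termination. At a point $x\in\mathbb R^N$ the chain earns $h^2c(x)$. It then terminates with probability $h^2q(x)$, and otherwise moves to $x+h\xi$. The law of $\xi=\xi_h(x)$ is Borel in $x$ and satisfies the following conditions, with a constant $K$ independent of $h$ and $x$.

**(B)** $\quad|E\xi-hb(x)|\le Kh^3,\quad|E\xi\xi^T-a(x)|\le Kh^2,\quad|E\xi_i\xi_j\xi_l|\le Kh,\quad E|\xi|^4\le K.$

One example is the Euler scheme, where $\xi$ is normal with mean $hb(x)$ and covariance $a(x)$.

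Another example is the central difference scheme on a lattice. By Motzkin and Wasow (1953), we can write $a(x)=\sum_ea_e(x)ee^T$ over a finite set of integer vectors $e$. The coefficients can be taken bounded, continuous and nonnegative, and bounded away from zero for the coordinate vectors $e_i$. For a large fixed $m$, let $\xi=\pm me$ with probabilities $a_e/(2m^2)$, adding $\pm hb_i/(2m)$ when $e=e_i$. Let $\xi=0$ otherwise.

Denote by $\alpha_h$ and $u^h_k$ the analogs of $\alpha$ and $u_k$ for the chain. Then $u_k^h(x)>0$ exactly when $\alpha_h(x)>k$.

For the lattice scheme, $\alpha_h(x)$ is obtained to within $h^2$ by the finite GIE algorithm, applied to the chain whose position is frozen when it leaves a cube of side $C\log(1/h)$ centered at $x$. Indeed, the functions $\exp(\pm\mu y_i)$ are excessive for a small fixed $\mu>0$. For a large enough $C$, the chain therefore leaves this cube before termination with probability at most $h^5$. Freezing then changes $R^\tau$ and $Q^\tau$ by $O(h^5)$, while $Q^\tau\ge q_0h^2$.

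**Theorem 2.** *Under (A) and (B), $\|\alpha_h-\alpha\|\le Ch$ for all sufficiently small $h$.*

We need some preparation. The generator of the chain is

$$L_hw(x)=h^{-2}\big[(1-h^2q(x))Ew(x+h\xi)-w(x)\big].$$

In particular, $L_h1=L1=-q$. For a bounded Borel function $U$, the discrete Dynkin formula gives two comparison principles:

(i) If $U\ge0$ and $L_hU\le lq-c$ everywhere, then $u^h_l\le U$.

(ii) If $L_hU\ge lq-c$ on $\{U>0\}$, then $u^h_l\ge U$.

For (ii), use the exit time from $\{U>0\}$.

The next lemma estimates the error of $L_h$ on a potential whose density may be discontinuous. Its proof uses the dyadic approximation by which Wang (2006) derived Schauder estimates.

**Lemma 3.** *Let $F$ be bounded and Borel. Fix $x$, and put $\operatorname{osc}(r)=\sup_{|y-x|\le r}|F(y)-F(x)|$. Then*

$$|L_hGF(x)+F(x)|\le Ch^2M,\qquad M=\|F\|+\sum_r r^{-2}\operatorname{osc}(r),\tag{10}$$

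*where the sum is over all $r=2^{-j}\in[h,1]$.*

Proof. Let $w=GF$, and let $r_j=2^{-j}$, $0\le j\le J$, be these radii. Let $w_j$ solve $Lw_j=-F(x)$ in $B(x,r_j)$, with $w_j=w$ on the boundary. The mean exit time from this ball is at most $Cr_j^2$, so

$$|w-w_j|\le Cr_j^2\operatorname{osc}(r_j)\quad\text{in }B(x,r_j).\tag{11}$$

Put $z_0=w_0$ and $M_0=\|F\|$. For $j\ge1$ put $z_j=w_j-w_{j-1}$ and $M_j=r_j^{-2}\operatorname{osc}(r_{j-1})$. Then $\sum M_j\le CM$, and $Lz_j=0$ in $B(x,r_j)$ for $j\ge1$. By (11) and (d),

$$|D^iz_j|\le Cr_j^{4-i}M_j\quad\text{in }B(x,r_j/2),\qquad i\le4.$$

Let $\Pi_j(y)$ be the cubic Taylor polynomial of $z_j(x+y)$ at $y=0$. If $|y|\le r_j/2$, then $|z_j(x+y)-\Pi_j(y)|\le CM_j|y|^4$. If $|y|>r_j/2$, then $|\Pi_j(y)|\le CM_j|y|^4$. We claim that $\Pi=\sum_j\Pi_j$ satisfies

$$|w(x+y)-\Pi(y)|\le CM(h+|y|)^4\quad\text{for all }y.\tag{12}$$

For $|y|>1/2$ this follows from $\|w\|\le CM$. Otherwise, let $i$ be the largest $j\le J$ with $|y|\le r_j/2$, and write

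$$w-\Pi=(w-w_i)+\sum_{j\le i}(z_j-\Pi_j)-\sum_{j>i}\Pi_j.$$

The two sums are bounded by $CM|y|^4$. By (11), the first term is at most $CMr_i^4$, and $r_i\le4(h+|y|)$. This proves (12).

The polynomial $\Pi$ is the cubic Taylor polynomial of $w_J$, so applying $L$ to $\Pi(\cdot-x)$ at the point $x$ gives $-F(x)$. Its coefficients are at most $CM$. By the first three conditions in (B), replacing $L$ by $L_h$ changes the result by at most $Ch^2M$. By (12) and the last condition in (B), the remainder also contributes at most $Ch^2M$. ∎

Let $v=Gc$ be the total expected reward, and put $\eta=\|L_hv+c\|/q_0$. Since $c$ is Lipschitz, Lemma 3 gives $\eta\le Ch$. By (2),

$$u_l=v-l+GF_l,\qquad F_l=(lq-c)1_{\Gamma_l}\ge0.\tag{13}$$

We now randomize the retirement reward. Let $Y\ge0$ have the tail $P(Y>t)=(1+t)^{-2}$, so that $EY=1$. For $k\in I$ and $h\le\varepsilon\le1$, put

$$\bar u_k=E\,u_{k+\varepsilon Y}=v-k-\varepsilon+G\Psi,\qquad\Psi=E\,F_{k+\varepsilon Y}.\tag{14}$$

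The tail of $Y$ is chosen heavy enough for $\Psi$ to absorb the error in (10), and light enough for the mean to be finite. Let $\Omega$ be the set of points at distance at least $\varepsilon$ from $\Gamma_k$.

**Lemma 4.** *We have $|L_hG\Psi+\Psi|\le C(h/\varepsilon)\Psi$ on $\mathbb R^N$, and $|L_hGF_k|\le C(h/\varepsilon)^2\Psi$ on $\Omega$.*

Proof. Write $s=\alpha-k$. Since $lq-c=f+q(l-\alpha)$, we have

$$\Psi=f\,\theta(s)+q\,\Theta(s),\qquad\theta(t)=\Big(\frac{\varepsilon}{\varepsilon+t_+}\Big)^2,\qquad\Theta(t)=\int_t^\infty\theta(t')\,dt'.$$

Fix $x$ and put $\delta=\varepsilon+s(x)_+$, so that $\varepsilon\le\delta\le C$. For $t\ge0$ we have $\Theta(t)=\varepsilon^2/(\varepsilon+t)$, and for $t\le0$ we have $\Theta(t)\ge\varepsilon$. Therefore

$$\Psi(x)\ge(\varepsilon/\delta)^2(f(x)+q_0\delta).\tag{15}$$

For $|y-x|\le r$, the Lipschitz continuity of $f$ and $q$ gives

$$|\Psi(y)-\Psi(x)|\le Cr\,\theta(s(y))+f(x)\,|\theta(s(y))-\theta(s(x))|+C\,|\Theta(s(y))-\Theta(s(x))|+Cr\,\Theta(s(x)).$$

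Since $0\le\theta\le1$, $\Theta'=-\theta$ and $\Theta(s(x))\le C$, it follows that for every $r$

$$\operatorname{osc}(r)\le C(f(x)+r).\tag{16}$$

Suppose now that $r<\delta/(2\Lambda)$. Then $\varepsilon+t_+\ge\delta/2$ for all $t$ between $s(x)$ and $s(y)$. On this interval $\theta\le4(\varepsilon/\delta)^2$ and $|\theta'|\le16\varepsilon^2/\delta^3$. Using (15), we obtain the better bound

$$\operatorname{osc}(r)\le Cr(\varepsilon/\delta)^2(1+f(x)/\delta)+Cr\Psi(x)\le C(r/\delta)\Psi(x).\tag{17}$$

Apply Lemma 3 to $\Psi$. By (17), the radii $r<\delta/(2\Lambda)$ contribute at most $C(h/\delta)\Psi(x)\le C(h/\varepsilon)\Psi(x)$. By (16), the other radii, together with the term $\|\Psi\|\le C$, contribute at most

$$Ch^2\,\frac{f(x)+\delta}{\delta^2}\le C(h/\varepsilon)^2\Psi(x).\tag{18}$$

This proves the first statement.

If $x\in\Omega$, its distance from $\Gamma_k$ is at least $\max(\varepsilon,s(x)/\Lambda)\ge\delta/(2\Lambda)$. So $F_k$ vanishes in the open ball of this radius. Also $0\le F_k(y)\le f(x)+C|y-x|$ for all $y$, because $kq(x)-c(x)\le f(x)$. Thus Lemma 3, applied to $F_k$, gives only the term (18). ∎

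Proof of Theorem 2. Set $\varepsilon=Ah$, with the constant $A$ so large that the two bounds in Lemma 4 are at most $\Psi/2$ and $\Psi/4$, respectively.

*Upper bound.* We have $L_hG\Psi\le0$, so (14) gives $L_h\bar u_k\le(k+\varepsilon+\eta)q-c$. Since $\bar u_k\ge0$, principle (i) yields

$$u^h_{k+\varepsilon+\eta}\le\bar u_k.\tag{19}$$

For $k=\alpha(x)$ the right side vanishes at $x$. Hence $\alpha_h(x)\le\alpha(x)+\varepsilon+\eta$.

*Lower bound.* Consider

$$w=2u_k-\bar u_k=v-k+\varepsilon+2GF_k-G\Psi.$$

Since $0\le\bar u_k\le u_k$, we have $u_k\le w\le2u_k$. On $\Omega$, Lemma 4 gives $2L_hGF_k\ge-\Psi/2$ and $-L_hG\Psi\ge\Psi/2$. Therefore

$$L_hw\ge(k-\varepsilon-\eta)q-c\quad\text{on }\Omega.\tag{20}$$

A point $y\notin\Omega$ lies within distance $\varepsilon$ of a zero of $u_k$. By (2) and (c),

$$w(y)\le C\varepsilon^2\big(|kq(y)-c(y)|+\varepsilon\big),\qquad y\notin\Omega.\tag{21}$$

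In particular $w\le C\varepsilon^2$ outside $\Omega$. Applying (ii) to $w-C\varepsilon^2$, we get an inequality that will be used in Section 5:

$$u^h_{k-\varepsilon-\eta}\ge2u_k-\bar u_k-C\varepsilon^2.\tag{22}$$

Where $f$ is small, subtracting a constant loses too much, so we use (21) in full. Fix $x$, and put $s=A'\varepsilon$ and $k=\alpha(x)-s$. The constant $A'\ge1$ is chosen below, and $h$ is so small that $s\le1$. Define

$$\chi(y)=f(x)+s+\arctan\sqrt{\varepsilon^2+|y-x|^2}.$$

The function $kq-c$ is bounded and Lipschitz, and equals $f(x)-sq(x)$ at $x$. Hence (21) gives $w\le C_1\varepsilon^2\chi$ outside $\Omega$, with $C_1$ independent of $A'$ and $x$.

The function $\chi$ and its gradient are bounded, and its second derivatives are at most $C/\varepsilon$. So $|L_h\chi|\le C/\varepsilon$. By (20) and (ii), there is a constant $C_2$ such that

$$u^h_{k-C_2\varepsilon}\ge w-C_1\varepsilon^2\chi.$$

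By (3), the value of the right side at $x$ is at least

$$s^2(f(x)+s)/C-C_1\varepsilon^2(f(x)+2s).$$

This is positive if $A'$ is a sufficiently large constant. Therefore $\alpha_h(x)>\alpha(x)-(A'+C_2)\varepsilon$. ∎

Theorem 2 also applies to a single stopping problem. Let the terminal reward $g$ be bounded, with three bounded derivatives. Denote by $\Gamma(c)$ and $\Gamma^h(c)$ the sets where the value equals $g$, for the diffusion and for the chain, when the running reward is $c$.

**Corollary.** *Under (A) and (B), $\Gamma(c+Ch)\subset\Gamma^h(c)\subset\Gamma(c-Ch)$ for small $h$, where $C$ depends also on $g$.*

Proof. By Dynkin's formula, $\Gamma(c)$ is the set where the index for the reward $c+Lg$ is nonpositive. The same holds for $\Gamma^h(c)$, with the reward $c+L_hg$. The function $c+Lg$ is bounded and Lipschitz, and $\|L_hg-Lg\|\le Ch$ by Taylor's formula. Both indices are monotone in the reward, and adding $kq$ to the reward adds $k$ to the index. The claim now follows from Theorem 2. ∎

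Thus discretization disturbs the stopping set no more than a change of order $h$ in the running reward does.

**5. The Continuity Correction.** Let $x$ be noncritical and $p=\nabla\alpha(x)$. Suppose that the law of $\xi_h(x')$ converges weakly as $(h,x')\to(0,x)$. This is true for both schemes above. In this section $\xi$ denotes a vector with the limit law. By (B), it has mean zero, covariance $a(x)$ and a finite fourth moment.

Let $S_n$ be the random walk that starts at zero and has steps distributed as $p\cdot\xi$. Let $H$ be the value of $-S_n$ at the first time when $S_n<0$. Then $EH^3<\infty$ (see Doney (1980)). Put

$$\rho=\frac{EH^2}{2EH}>0.$$

**Theorem 3.** *Assume (A) and (B), and let $c$ have two bounded continuous derivatives. Let $x$ be a noncritical point at which the steps converge in law as above. If $x_h=x+O(h)$, then*

$$\alpha_h(x_h)=\alpha(x_h)-\rho h+o(h).\tag{23}$$

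Proof. Put $k=\alpha(x)$ and $\sigma^2=p\cdot a(x)p$. Constants in this proof may depend on $x$ and on the parameter $\lambda$ below. By Schauder estimates, the third derivatives of $v$ are bounded and uniformly Hölder continuous with exponent $1/2$. Taylor's formula and (B) then give $\eta\le Ch^{3/2}=o(h)$.

*Step 1. We have $f(x)>0$.* Otherwise $\alpha-d$ attains its minimum, zero, at $x$, and so $\nabla d(x)=p\ne0$. The set $\{d>k\}$ then contains a ball with $x$ on its boundary. In this ball $u_k>0$ and $Lu_k<0$, while $u_k(x)=0$. Hopf's lemma gives $\nabla u_k(x)\ne0$. This is impossible at a zero of a nonnegative $C^1$ function.

*Step 2. The limit of the discrete problem.* Fix $\lambda\in\mathbb R$, write $z=p\cdot y-\lambda$, and define

$$U_h(y)=\frac{\sigma^2}{f(x)h^2}\,u^h_{k+\lambda h}(x+hy).$$

Let $U^*(y)$ and $U_*(y)$ be the upper and lower limits of $U_h(y')$ as $h\to0$ and $y'\to y$. By (19), (22), Lemma 2 and dominated convergence,

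$$2(z-A)_+^2-E(z-A-AY)_+^2-C\le U_*(y)\le U^*(y)\le E(z+A-AY)_+^2.$$

For $t\ge0$, direct integration gives

$$E(t-AY)_+^2=t^2-2At+2A^2\log(1+t/A).$$

The terms linear in $z$ therefore cancel in both bounds. Since $U_*\ge0$, we conclude that

$$U^*=U_*=0\ \text{ for }z\le-A,\qquad|U^*-z_+^2|+|U_*-z_+^2|\le C\log(2+z_+).\tag{24}$$

The Bellman equation for the chain reads, locally uniformly in $y$,

$$U_h(y)=\max\big\{0,\ (1+o(1))\,EU_h(y+\xi_h(x+hy))-\sigma^2+o(1)\big\}.\tag{25}$$

By (19) and Lemma 2, $U_h(y)\le C(1+|y|^2)$. The fourth moment bound thus makes the random variables in (25) uniformly integrable. Skorokhod's representation and Fatou's lemma give

$$U^*(y)\le\max\{0,EU^*(y+\xi)-\sigma^2\},\qquad U_*(y)\ge EU_*(y+\xi)-\sigma^2.\tag{26}$$

We will twice use the following observation. If $T$ is the first time at which $z+S_n$ falls below a fixed level, then

$$E[\log(2+(z+S_n)_+);\,T>n]\to0.\tag{27}$$

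Indeed, the undershoot at $T$ has a finite mean. Optional stopping then shows that $E[(z+S_n)_+;T>n]$ is bounded in $n$. Since $P(T>n)\to0$ and the logarithm grows sublinearly, (27) follows.

*Step 3. The chain continues when $z>\rho$.* Along the random walk with steps $\xi$ started at $y$, the function $U_*-z^2$ is a supermartingale, by (26). Stop it at the first time when $S_n<0$. Using $U_*\ge0$, (24) and (27), we obtain $U_*(y)-z^2\ge-E(z-H)^2$. That is,

$$U_*(y)\ge2(z-\rho)EH>0.$$

So if $y_h\to y$, then $U_h(y_h)>0$ for small $h$.

*Step 4. The chain stops when $z<\rho$.* For any real $z$, let $T=\min\{n\ge0:z+S_n\le\rho\}$ and put

$$W(z)=z^2-E(z+S_T)^2.$$

Since $EH^3<\infty$, the second moment of the undershoot is bounded uniformly in $z>\rho$ (Lorden (1970)). Hence $|W(z)-z_+^2|\le C$.

A ladder step from a position $t$ reduces the expected square by $2(t-\rho)EH$. Summing over the successive ladder heights $H_1,H_2,\dots$, we get

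$$W(z)=2EH\sum_{n\ge0}E(z-\rho-H_1-\dots-H_n)_+.$$

Thus $W$ is convex and nonnegative, and it vanishes for $z\le\rho$.

The function $\widehat W(z)=EW(z+S_1)-\sigma^2$ is also convex. By the Markov property it equals $W(z)$ for $z>\rho$, so $\widehat W(\rho)=0$. It tends to $-\sigma^2$ as $z\to-\infty$. Convexity now implies

$$\widehat W(z)<0\ \text{ for }z<\rho,\qquad W=\max(0,\widehat W).\tag{28}$$

By (26) and (28), the function $(U^*(y)-W(z))_+$ is subharmonic for the walk with steps $\xi$. By (24), it vanishes for $z\le-A$ and is at most $C\log(2+z_+)$. Optional stopping and (27) show that it is identically zero.

Let $y_h\to y$ with $z<\rho$. The second entry of the maximum in (25), evaluated at $y_h$, has upper limit at most

$$EU^*(y+\xi)-\sigma^2\le\widehat W(z)<0.$$

Hence $U_h(y_h)=0$ for small $h$.

*Step 5.* Write $x_h=x+hy_h$. Passing to subsequences, we may assume that $y_h\to y$. By Steps 3 and 4, for small $h$ we have $\alpha_h(x_h)>k+\lambda h$ if $\lambda<p\cdot y-\rho$, and $\alpha_h(x_h)\le k+\lambda h$ if $\lambda>p\cdot y-\rho$. Since $\alpha(x_h)=k+h\,p\cdot y+o(h)$, this proves (23). ∎

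If $\alpha$ is a constant $k$, then $u_l=v-l$ for $l<k$, so $v=k$ and $c=kq$. Otherwise $\alpha$, being Lipschitz, has noncritical points. Thus, for both schemes of Section 4, the order $h$ in Theorem 2 is attained for every reward with two bounded continuous derivatives that is not proportional to $q$.

**Example.** Geometrically, (23) says that near a noncritical point the boundary of the discrete continuation set is displaced inwards by $h\rho/|p|+o(h)$.

For the Euler scheme the steps are normal, and the constant of Chernoff (1965) appears:

$$\alpha_h(x)=\alpha(x)-\rho_0\,h\sqrt{\nabla\alpha(x)\cdot a(x)\nabla\alpha(x)}+o(h),\qquad\rho_0=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826.$$

By Theorem 2, the difference quotients of $\alpha_h$ with step $\sqrt h$ converge to $\nabla\alpha(x)$. So the correction can be calculated from $\alpha_h$ itself, and the corrected index has error $o(h)$ at every noncritical point.

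Now take planar Brownian motion and the simple random walk with mesh $\ell=\sqrt2\,h$. If $p$ is parallel to a coordinate axis, then $H=\sqrt2|p|$, and the displacement is $\ell/2$. If $p$ is parallel to a diagonal, then $H=|p|$, and the displacement is $\ell/(2\sqrt2)$. The first order error of the GIE algorithm therefore depends on the direction, although the diffusion is isotropic.

**6. A Comparison with Earlier Results.** For finite chains the index can be calculated exactly, even in subcubic time (Gast et al. (2023)). Karatzas (1984) found an explicit formula for one-dimensional diffusions with monotone rewards. For general processes in continuous time, the index was characterized through stopping problems by Menaldi and Robin (1990) and El Karoui and Karatzas (1994), and through a representation theorem by Bank and El Karoui (2004). Baas et al. (2023) approximate the index by simulation in discrete time.

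The passage from (6) to (9) is Baiocchi's transformation, used for Hele-Shaw flow by Elliott and Janovský (1981). What Theorem 1 adds is the identification of the arrival time of such a flow with the GGI, and of its pressure with the chance of termination. The arguments of Section 2 are of a kind that is standard for obstacle problems. For recent work on the geometry of Hele-Shaw flows see Collins et al. (2026). Levine and Peres (2010) proved that related lattice growth models converge to solutions of obstacle problems.

The known error bounds for free boundaries in several dimensions are derived from bounds for the value function. For finite elements they have the order $h$ times a power of $|\log h|$, and they require the running cost to be bounded away from zero near the boundary (Brezzi and Caffarelli (1983), Nochetto et al. (2015)). This condition cannot hold uniformly over the levels of the index, since $\inf f=0$. Through (3), even a value error of order $h^2$ would give only the order $h^{2/3}$. Theorem 2 and its Corollary need no such condition and lose no logarithm. The averaging in (14) resembles the shaking of coefficients of Krylov (2000), but it acts on the retirement reward, and its heavy tail is essential.

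The continuity correction is due to Chernoff (1965) for normal steps and to Chernoff and Petkau (1976) for two-valued steps. Hogan (1986) expressed it through the excess over a boundary, and the one-dimensional problem in Steps 3 and 4 belongs to this line of work. See also Dupuis and Wang (2005), Lai et al. (2007) and, for the Gittins index, Yao (2006). These papers have one space variable. In several dimensions, Gobet and Menozzi (2010) obtained the boundary shift for the exit from a given smooth domain. To our knowledge, Theorem 3 is the first such result for a general multidimensional stopping boundary.

**7. Limitations and Open Problems.** Our proofs use uniform ellipticity and bounded coefficients. They do not cover degenerate diffusions, such as the posterior processes of Bayesian bandits, or processes with jumps. We have also not addressed Sonin's separate question about countable chains.

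The condition on third moments in (B) is what produces the weight $r^{-2}$ in (10). Without it, our argument would call for a random retirement reward with infinite mean. We do not know whether the order $h$ survives in that case.

Finally, Theorem 3 says nothing about points where the gradient of $\alpha$ vanishes or does not exist, for example where two parts of the eliminated set meet. Theorem 2 bounds the error there, but its leading term remains unknown.
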